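# The Exact Scope of the Asymptotic Representation Theorem

Claude

*Autonomous unpublished manuscript*

## Summary

Van der Vaart (1991) showed that the limit laws of a net of statistics are the laws of a randomized estimator in the limit experiment, provided this experiment is dominated and the limit laws live on one complete separable set. We remove both assumptions and find the exact condition that replaces them. The representation holds for all tight limit laws if and only if the sample space of the limit experiment can be cut into dominated pieces, with each of its measures carried by countably many pieces. The same condition is necessary for the asymptotic minimax bound and, if there are at most continuum many parameters, for the corresponding bound on tests. We also determine when the theorem holds in its original form, with an estimator measurable for the given σ-field: exactly when the power functions of the limit experiment form a closed set.

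*Key words:* Asymptotic representation theorem; Decomposable experiment; Minimax theorem; Power function; Undominated experiment.

## 1 Introduction

This paper determines the limit experiments for which the asymptotic representation theorem is true. The theorem, due to van der Vaart (1991, Theorem 3.1) and based on Le Cam (1972), concerns statistics that have a limit law under each parameter of a convergent net of experiments. It produces one randomized estimator in the limit experiment that has all these laws. It assumes that the limit experiment is dominated and that the limit laws share a complete separable range.

Both assumptions can fail in ordinary problems. Domination is lost when a continuous component of the parameter, such as a volatility or the position of an atom, becomes known in the limit. The common separable range is lost when a limit process has a jump at a position that depends on the parameter.

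Our main result says that all tight limit laws, in arbitrary metric spaces, can be represented if and only if the limit experiment is *decomposable*. The necessity holds in a strong form. In an experiment that is not decomposable, even the minimax bound fails, for a bounded loss function. A second theorem keeps the original range and measurability requirements. It shows that the representation then holds for all statistics as soon as it holds for tests, and it identifies the experiments for which this happens.

Much is known on the side of sufficiency. Le Cam (1972, 1986) needs no assumption on the limit experiment, but obtains a transition, which need not come from an estimator. Pollard (2000) discusses this point for the minimax theorem, and Larsson, Ruf & Ramdas (2026) discuss it for tests. Pitcher (1965) and Hasegawa & Perlman (1974) introduced compact and coherent experiments as extensions of dominated ones. For these, and for decomposable or 'Σ-finite' experiments, transitions into suitable spaces are given by Markov kernels; see Siebert (1979), Luschgy & Mussmann (1985), Le Cam (1986) and Torgersen (1991). For Polish decision spaces, the sufficiency halves of our two theorems are essentially contained in this theory. Hirano & Porter (2023) extend the representation theorem in another direction, to sequential decisions with Gaussian limits.

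Our principal contribution is the converses, which we have not found in the literature. Coherence and its relatives have been characterized by weak compactness, by $L_1$–$L_\infty$ duality and by aggregation properties (Luschgy & Mussmann, 1985, 1987; Liebrich, Maggis & Svindland, 2022; Klein & Köstenberger, 2026). Such hypotheses provide a function that is prescribed almost everywhere under each parameter. A representation theorem prescribes only its law, and a minimax bound gives only one inequality per parameter. We close this gap by well-ordering the parameters and constructing decision problems in which these few constraints determine the procedure.

Definitions are in § 2 and the two theorems in § 3. Consequences for minimax theory follow in § 4. Experiments with densities and experiments that depend measurably on the parameter are treated in § 5, and examples in § 6. Three lemmas in § 7 lead to the proofs in §§ 8 and 9.

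We write $\lambda$ for Lebesgue measure on $[0,1]$, $\varepsilon_y$ for the point mass at $y$, and $\mathfrak c$ for the cardinality of the continuum. The letter $I$ always denotes a finite set of parameters. A Borel probability measure is *tight* if it is carried by a σ-compact set.

## 2 Experiments and Consistent Families

Let $\mathscr E=(\mathscr X,\mathscr B,P_h:h\in H)$ be an experiment. Let $L_{g,h}$ be the $P_h$-density of the part of $P_g$ that is absolutely continuous with respect to $P_h$. A net $\mathscr E_\alpha$ *converges* to $\mathscr E$ if, for all $I$ and $h$, the law of $(L_{g,h})_{g\in I}$ under $P_h$ is the weak limit of the corresponding laws in $\mathscr E_\alpha$. Experiments for which these laws coincide are *equivalent*. A constant sequence converges to every experiment equivalent to its terms.

For maps $T_\alpha$ from the sample spaces of $\mathscr E_\alpha$ into a metric space $\mathbf D$, we consider the conditions

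$$E_h^*f(T_\alpha)\to\int f\,dQ_h\quad\text{for all } f\in C_b(\mathbf D),\ h\in H,\quad\text{with each } Q_h \text{ tight}, \tag{2.1}$$

$$Q_h(\mathbf D_0)=1\quad\text{for all } h,\quad\text{for one complete separable } \mathbf D_0\subset\mathbf D. \tag{2.2}$$

Here $E^*$ is outer expectation and the $Q_h$ are Borel probability measures.

A *randomized estimator* is a map $t:\mathscr X\times[0,1]\to\mathbf D$ that is Borel measurable for the completion of $P_h\times\lambda$, for every $h$. This is what is needed for $t(X,U)$ to have a law under each $h$, where $X\sim P_h$ and $U$ is an independent uniform variable. We call $t$ *strictly measurable* if it is measurable for the product of $\mathscr B$ and the Borel σ-field. It *represents* $(Q_h)$ if $t(X,U)$ has law $Q_h$ under every $h$.

Let $\bar{\mathscr B}$ be the intersection of the $P_h$-completions of $\mathscr B$. A *test* is a $\bar{\mathscr B}$-measurable map into $[0,1]$, and it is strictly measurable if it is $\mathscr B$-measurable. By Fubini's theorem, a $[0,1]$-valued randomized estimator gives a test with the same expectations: take $\int t(x,u)\,du$ where this exists, and $0$ elsewhere.

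We use two results of van der Vaart (1991), namely his Theorem 3.1 and Lemma 9.1.

**(V1)** If $\mathscr E_\alpha\to\mathscr E$, the $P_h$ are dominated by a σ-finite measure, and (2.1)–(2.2) hold, then a strictly measurable randomized estimator represents $(Q_h)$.

**(V2)** For every Markov kernel $\delta$ into a Polish space, and hence into any standard Borel space, there is a strictly measurable $t$ such that $t(x,U)$ has law $\delta(x,\cdot)$ for all $x$.

Call $\mathscr E$ *decomposable* if there are disjoint sets $\mathscr X_i\in\bar{\mathscr B}$, possibly uncountably many, and parameters $g_i$ such that

$$P_h(\cdot\cap\mathscr X_i)\ll P_{g_i}\quad\text{for all } h,i,\qquad \sum_iP_h(\mathscr X_i)=1\quad\text{for all } h. \tag{2.3}$$

In place of the first condition, it suffices that on each cell $\mathscr X_i$ the $P_h$ are dominated by some σ-finite measure. Indeed, by Halmos & Savage (1949), countably many of them then jointly dominate the others on that cell. Subdivide the cell according to the first of these that has positive density. In particular, dominated experiments are decomposable.

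The measure $P_g\wedge P_h$ has $P_h$-density $\min(1,L_{g,h})$. It dominates every measure that is dominated by both $P_g$ and $P_h$, and

$$L_{k,h}=L_{k,g}/L_{h,g}\qquad (P_g\wedge P_h)\text{-a.e.} \tag{2.4}$$

Consider $\mathscr B$-measurable maps $f_h$, $h\in H$, which either take values in a standard Borel space or have countable ranges. The family $(f_h)$ is *consistent* if $f_g=f_h$ holds $(P_g\wedge P_h)$-a.e. for all $g,h$. An *aggregate* of it is a $\mathscr B$-measurable $f$ with $f=f_h$ $P_h$-a.e. for every $h$. The experiment is *coherent* if every consistent $[0,1]$-valued family has an aggregate.

Let $\mathscr C_h$ be the σ-field generated by the $L_{g,h}$, $g\in H$, and the $P_h$-null sets in $\mathscr B$. A *likelihood family* is a consistent family in which each $f_h$ is $\mathscr C_h$-measurable.

LEMMA 2.1. *Let $(f_h)$ be consistent.*

(i) *For countable $J\subset H$, the subfamily $(f_h:h\in J)$ has an aggregate.*

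(ii) *Some experiment equivalent to $\mathscr E$ has a measurable statistic whose law under each $h$ is that of $f_h(X)$. If the $f_h$ are $[0,1]$-valued, the same holds for $1\{U\le f_h(X)\}$.*

*Proof.* (i) Enumerate $J$ and take densities $p_g$, $g\in J$, with respect to one finite measure. Put $f=f_g$ on the set where $g$ is the first index with $p_g>0$. On that set each $P_h$, $h\in J$, is dominated by $P_g\wedge P_h$, so $f=f_h$ $P_h$-a.e. there.

(ii) Observe $(X,f_h(X))$, or $(X,1\{U\le f_h(X)\})$, under $h$. By (i), for finitely many parameters the conditional law of the second coordinate given $X$ can be chosen free of $h$. The likelihood ratios are therefore the $L_{g,h}(X)$. Take the second coordinate as the statistic. □

Part (i) and the Halmos–Savage theorem show that dominated experiments are coherent.

## 3 Asymptotic Representation Theorems

The main result imposes neither domination nor (2.2).

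THEOREM 3.1. *For any experiment $\mathscr E$ the following are equivalent.*

(a) *$\mathscr E$ is decomposable.*

(b) *Whenever $\mathscr E_\alpha\to\mathscr E$ and* (2.1) *holds, a randomized estimator in $\mathscr E$ represents $(Q_h)$.*

(c) *Whenever $\mathscr E_\alpha\to\mathscr E$ and* (2.1) *holds, all uniformly bounded, lower semicontinuous loss functions $l_h:\mathbf D\to[0,\infty)$ satisfy*

$$\sup_h\int l_h\,dQ_h\ \ge\ \inf_t\sup_hE_h\,l_h(t(X,U)),$$

*where $t$ ranges over the randomized estimators in $\mathscr E$.*

*If $|H|\le\mathfrak c$, then* (a) *already follows from* (c) *for constant sequences of experiments and of measurable statistics with $\mathbf D=[0,1]$. In this case the conditions are also equivalent to the following.*

(d) *Whenever $\mathscr E_n\to\mathscr E$, the power functions of strictly measurable tests in $\mathscr E_n$ converge pointwise to $\pi$, and $H_0\subset H$, some test in $\mathscr E$ has power at most $\pi$ on $H_0$ and at least $\pi$ off $H_0$.*

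The second theorem says exactly what can replace domination in (V1) when everything else is left unchanged. It has no restriction on $H$ or $\mathscr B$.

THEOREM 3.2. *For any experiment $\mathscr E$ the following are equivalent.*

(i) *Whenever $\mathscr E_\alpha\to\mathscr E$ and* (2.1)–(2.2) *hold, a strictly measurable randomized estimator represents $(Q_h)$.*

(ii) *Statement* (i) *holds for sequences of measurable $\{0,1\}$-valued statistics.*

(iii) *The power functions of the strictly measurable tests in $\mathscr E$ form a closed subset of $[0,1]^H$, for the product topology.*

(iv) *Every $[0,1]$-valued likelihood family has an aggregate.*

(v) *The restriction of $\mathscr E$ to some sufficient sub-σ-field of $\mathscr B$ is coherent.*

The proofs are given in §§ 8 and 9.

*Note.* Coherence of $\mathscr E$ itself is not necessary in Theorem 3.2. Let $H$ be uncountable and let $\mathscr X=H\times\{0,1\}^H$ carry the product of the power set of $H$ and the cylinder σ-field. Let $P_h$ be the product of $\varepsilon_h$ and fair coin tossing. The first coordinate gives (v). The consistent family $f_h(g,y)=y_h$ has no aggregate, because a measurable function depends on only countably many coins.

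*Note.* Suppose that $\mathscr B$ is countably generated. Then a failure of (ii), or of (d) when $|H|\le\mathfrak c$, occurs along a sequence of experiments with finite sample spaces. Indeed, the proofs give a counterexample on $\mathscr X\times\{0,1\}$, as in Lemma 2.1. Restrict it to increasing finite fields that make the second coordinate measurable and generate the σ-field. The restrictions converge to $\mathscr E$ by the martingale convergence theorem.

## 4 Asymptotic Minimax Theorem

Write $R(t,h)=E_h\,l_h(t(X,U))$. Pollard (2000) derives the asymptotic minimax theorem for ordinary estimators from an interchange of infimum and supremum like (4.1) below, which he takes as a hypothesis. Theorem 3.1 identifies the experiments in which this interchange is always valid.

THEOREM 4.1. *Let $\mathscr E$ be decomposable, $\mathbf D$ compact metric, and $l_h:\mathbf D\to[0,\infty)$ lower semicontinuous. Then*

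$$\inf_t\sup_hR(t,h)=\sup_I\inf_t\max_{h\in I}R(t,h). \tag{4.1}$$

*Moreover, if $\mathscr E_n\to\mathscr E$, all measurable $\mathbf D$-valued statistics $T_n$ satisfy*

$$\sup_I\liminf_{n\to\infty}\max_{h\in I}E_h\,l_h(T_n)\ge\inf_t\sup_hR(t,h). \tag{4.2}$$

*Conversely, let $\mathscr E$ be any experiment with $|H|\le\mathfrak c$. If either assertion holds for $\mathbf D=[0,1]$ and all uniformly bounded, lower semicontinuous losses, then $\mathscr E$ is decomposable.*

*Proof.* Let $r$ be the right side of (4.1). It is at most the left side, so we may assume that it is finite. For each $I$ and $\eta>0$, choose $t_{I,\eta}$ with risk at most $r+\eta$ on $I$. After a change on a set that is null under all $h\in I$, it is strictly measurable. It is then a statistic in the experiment $(P_h\times\lambda)$, which is equivalent to $\mathscr E$.

By Tychonov's theorem, along a subnet the laws of $t_{I,\eta}$ converge under every $h$ to some $Q_h$. Lower semicontinuity gives $\int l_h\,dQ_h\le r$. Theorem 3.1(b) now gives (4.1).

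For (4.2), fix $I$. Take a subsequence that attains the limes inferior and along which the laws of $T_n$ converge for $h\in I$. By (V1) and lower semicontinuity, the limes inferior is at least $\inf_t\max_{h\in I}R(t,h)$. Apply (4.1).

For the converse, we have just seen that (4.1) implies (4.2). For constant sequences, (4.2) is condition (c) of Theorem 3.1. □

## 5 Densities and Measurable Families

A *support* of $P_g$ is a set $S_g\in\bar{\mathscr B}$ with $P_g(S_g)=1$ and $P_h(\cdot\cap S_g)\ll P_g$ for all $h$.

The counterexamples behind § 3 use a well-ordering of $H$, so it is natural to ask what remains when the dependence on $h$ has to be measurable. Call $\mathscr E$ a *Borel experiment* if $\mathscr X$ and $H$ are standard Borel and $h\mapsto P_h(B)$ is measurable for each $B\in\mathscr B$. Call $(\mathscr E_n,T_n)$ a *measurable sequence* if the $T_n$ and the maps $h\mapsto P_{n,h}(B)$ are measurable. We use the standard fact that densities between measurable families of measures on a standard Borel space can be chosen jointly measurable.

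THEOREM 5.1. *Each of the following implies the next, and all three are equivalent if $|H|\le\aleph_1$.*

(i) *$\mathscr E$ is decomposable.*

(ii) *The $P_h$ have densities with respect to some measure on $\mathscr B$ or $\bar{\mathscr B}$, not necessarily σ-finite.*

(iii) *Every $P_g$ has a support.*

*For a Borel experiment,* (iii) *holds as soon as Theorem* 3.1(b) *holds for measurable sequences of $\{0,1\}$-valued statistics.*

*Proof.* Under (2.3), the measure $\sum_iP_{g_i}(\cdot\cap\mathscr X_i)$ gives (ii). If $p_g$ is a density of $P_g$, then $\{p_g>0\}$ is a support. Given (iii) and $|H|\le\aleph_1$, well-order $H$ so that each element has countably many predecessors. The cells $S_g\setminus\bigcup_{k\prec g}S_k$ then satisfy (2.3).

For the last assertion, fix $g$. The family $f_h=1\{L_{g,h}>0\}$ is consistent by (2.4), and can be chosen jointly measurable in $(h,x)$. Lemma 2.1(ii) thus gives a constant measurable sequence. Its representation yields a test $\psi$ with $E_h\psi=P_h(L_{g,h}>0)$ for all $h$.

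Taking $h=g$ shows that $\psi=1$ $P_g$-a.e. Hence $\psi=1$ $P_h$-a.e. on $\{L_{g,h}>0\}$. The value of $E_h\psi$ forces $\psi=0$ $P_h$-a.e. elsewhere. So $\{\psi=1\}$ is a support. □

Under the continuum hypothesis, decomposability of a Borel experiment is therefore necessary even for measurable sequences.

Restricting to measurable sequences does help to obtain strictly measurable estimators. The family $(\varepsilon_h:h\in[0,1])$ on the Borel sets violates Theorem 3.2(iii), yet it is covered by the next result.

THEOREM 5.2. *Let $\mathscr E$ be a Borel experiment and $\theta$ a measurable map from $H$ into a standard Borel space $\Theta$. Suppose that $P_h\ll\mu_{\theta(h)}$ for a measurable family $(\mu_z:z\in\Theta)$ of mutually singular probability measures. The following are equivalent.*

(i) *For every measurable sequence with $\mathscr E_n\to\mathscr E$ that satisfies* (2.1) *in a Polish space, a strictly measurable randomized estimator represents $(Q_h)$.*

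(ii) *There is a measurable $s:\mathscr X\to\Theta$ with $P_h(s=\theta(h))=1$ for all $h$.*

Condition (ii) is a form of complete orthogonality in the sense of Mauldin, Preiss & von Weizsäcker (1983).

*Proof.* Assume (i), and regard $\Theta$ as a Borel subset of $[0,1]$. The experiment $(P_h\times\varepsilon_{\theta(h)})$ is equivalent to $\mathscr E$. If $t$ represents the laws of its second coordinate, put $s(x)=\int t(x,u)\,du$. Replace values outside $\Theta$ by a fixed point of $\Theta$. This gives (ii).

Assume (ii). The map $h\mapsto Q_h$ is measurable, being a pointwise limit of a sequence of measurable maps. By (V1), on each fibre $\{h:\theta(h)=z\}$ the $Q_h$ are represented by a Markov kernel. We must choose these kernels measurably in $z$.

Identify $\mathscr X$ and $\mathbf D$ with Borel subsets of $[0,1]$, and let $p(h,x)$ be a jointly measurable version of $dP_h/d\mu_{\theta(h)}$. Let $\mathscr M$ be the compact metrizable space of probability measures on $[0,1]^2$. Let $C_h$ consist of those $M\in\mathscr M$ with first marginal $\mu_{\theta(h)}$ and

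$$\int p(h,x)\,y^j\,M(dx,dy)=\int y^j\,dQ_h(y),\qquad j=1,2,\dots. \tag{5.1}$$

The set $\{(h,M):M\in C_h\}$ is Borel. Each $C_h$ is closed, because $p(h,\cdot)$ can be approximated in $L_1(\mu_{\theta(h)})$ by continuous functions. The kernels on the fibres show that $C(z)=\bigcap_{\theta(h)=z}C_h$ is nonempty for every $z$. For an empty fibre we take $C(z)=\mathscr M$.

Let $\rho:\{0,1\}^{\mathbb N}\to\mathscr M$ be a continuous surjection. For a finite binary word $w$, let $K_w$ be the image under $\rho$ of the sequences beginning with $w$, and put

$$A_w=\{z:K_w\cap C(z)=\emptyset\}.$$

By compactness, $z\in A_w$ if and only if $K_w\cap C_{h_1}\cap\dots\cap C_{h_k}=\emptyset$ for some $k$ and some $h_1,\dots,h_k$ in the fibre of $z$. Emptiness of this intersection is a Borel condition on $(h_1,\dots,h_k)$, since a Borel set with compact sections has a Borel projection (Kechris, 1995, 18.18). So $A_w$ is analytic. Also $A_\emptyset=\emptyset$ and $A_w=A_{w0}\cap A_{w1}$.

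We construct Borel sets $B_w$ disjoint from $A_w$, starting with $B_\emptyset=\Theta$. Given $B_w$, the analytic sets $A_{w0}\cap B_w$ and $A_{w1}\cap B_w$ are disjoint. By Lusin's theorem they are separated by a Borel set (Kechris, 1995, 14.7). Hence $B_w$ splits into Borel sets $B_{w0}$ and $B_{w1}$ that miss $A_{w0}$ and $A_{w1}$ respectively.

Each $z$ now determines, measurably, a sequence $\omega(z)$ such that $z\in B_w$ for all its initial words $w$. Every cylinder around $\omega(z)$ meets the closed set $\rho^{-1}C(z)$. Thus $M_z=\rho(\omega(z))$ belongs to $C(z)$.

Take jointly measurable densities of $M_z(\cdot\times[0,q])$, $q$ rational, with respect to the first marginal of $M_z$. They give a jointly measurable conditional law $\delta(z,x,\cdot)$ of the second coordinate. By (ii) and (5.1),

$$\int\delta(s(x),x,\cdot)\,dP_h(x)=Q_h\quad\text{for all } h.$$

The measurable set on which $\delta(s(x),x,\mathbf D)<1$ is null for every $P_h$. Redefine the kernel there and apply (V2). □

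*Note.* We do not have a characterization of Theorem 5.2(i) for Borel experiments outside this class.

## 6 Some Examples

### 6.1 Unknown Volatility

Let $P_h$ be the law on $C[0,1]$ of $X_r=\int_0^rb(u)\,du+\sigma W_r$, where $W$ is Brownian motion and $h=(\sigma,b)\in(0,\infty)\times L_2[0,1]$. Observing $X$ at the multiples of $2^{-n}$ gives dominated experiments. By martingale convergence they converge to $(P_h)$, which is not dominated.

The dyadic quadratic variation determines $\sigma$ almost surely, and the law of $\sigma W$ dominates $P_{\sigma,b}$. The limit is therefore decomposable, and Theorems 3.1 and 5.2 both apply.

### 6.2 An Atom at an Unknown Position

Let $F_{\theta,p}$ be the distribution function of $p\varepsilon_\theta+(1-p)\lambda$. Observe a sample of size $n$ with $p=\frac12+k/\sqrt n$, for $n$ large, where $h=(\theta,k)\in(0,1)\times\mathbb R$. For a fixed $\theta$ the likelihood ratios are binomial. For different values of $\theta$ they vanish with probability tending to one. The limit experiment thus consists of observing $\theta$ and an $N(k,\frac14)$ variable, and it is decomposable.

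Let $\mathbb F_n$ be the empirical distribution function and $\hat\theta$ a most frequent observation. In $\ell^\infty[0,1]$, the statistic $\sqrt n(\mathbb F_n-F_{\hat\theta,1/2})$ converges in law to

$$r\mapsto B(F_{\theta,1/2}(r))+k(1\{r\ge\theta\}-r),$$

with $B$ a Brownian bridge. Each limit law is tight, and its paths almost surely jump at $\theta$. The càdlàg functions in a separable subset of $\ell^\infty[0,1]$ have all their jumps in one countable set. So both assumptions of (V1) fail, while Theorem 3.1 applies.

In contrast, a single observation from $P_\theta=\frac12\varepsilon_\theta+\frac12\lambda$ is not a decomposable experiment. A support of $P_\theta$ would have Lebesgue measure one and contain no point other than $\theta$. With this experiment as the limit, the representation fails even for a measurable sequence, by Theorem 5.1.

### 6.3 Horizontal and Vertical Segments

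Let the $P_h$ be the uniform laws on the horizontal and vertical segments of length one in the unit square. They have densities with respect to one-dimensional Hausdorff measure. Under the continuum hypothesis the experiment is decomposable, by Theorem 5.1.

Given a decomposition, let $A$ be the union of the cells with $g_i$ horizontal. Since the $P_h$ are mutually singular, all horizontal sections of $A$ have measure one and all vertical sections have measure zero.

It is consistent with the usual axioms ZFC that some non-null $Y\subset[0,1]$ has cardinality $\aleph_1$, while $\aleph_1$ null sets never cover $[0,1]$. This holds in the random real model (Bartoszyński & Judah, 1995). In that case some $x$ satisfies $(x,y)\in A$ for all $y\in Y$, a contradiction. This argument is classical; see De Pauw (2024) for its use with Hausdorff measures.

Together with Theorem 3.1, it shows that ZFC does not decide whether the existence of densities suffices for the representation in Theorem 3.1(b) when $|H|\le\mathfrak c$.

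## 7 Local Kernels and Singular Parts

The first lemma holds for every limit experiment. It is a concrete form of Le Cam's transition.

LEMMA 7.1. *Let $\mathscr E_\alpha\to\mathscr E$, assume* (2.1), *and let $\mathbf D_h$ be a σ-compact set carrying $Q_h$. For each $h$ there is a $\mathscr C_h$-measurable Markov kernel $\delta_h$ into $\mathbf D$, carried by $\mathbf D_h$, such that for every Borel set $A$ the family $(\delta_h(\cdot,A))$ is consistent and*

$$\int\delta_h(x,A)\,dP_h(x)=Q_h(A).$$

*Proof.* Fix $I$. In the completion of $\mathbf D$, the set $\bigcup_{h\in I}\mathbf D_h$ is Borel and has a complete separable closure. So (V1) gives a strictly measurable $t^I$ representing $(Q_h:h\in I)$. After a change on a null set, it takes values in $\bigcup_{h\in I}\mathbf D_h$.

Put $\mu_I=\sum_{h\in I}P_h$. Let $k^I_A$ be a $[0,1]$-valued version of the conditional expectation, under $\mu_I$, of $x\mapsto\lambda\{u:t^I(x,u)\in A\}$ given $(dP_g/d\mu_I)_{g\in I}$. For $h\in I$ we have $\int k^I_A\,dP_h=Q_h(A)$, and $A\mapsto k_A^I$ is additive $P_h$-a.e. Moreover $k^I_A$ is $\mathscr C_h$-measurable, because

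$$\frac{dP_g}{d\mu_I}=\frac{L_{g,h}}{\sum_{j\in I}L_{j,h}}\qquad P_h\text{-a.e.}$$

Direct the sets $I$ by inclusion. The $[0,1]$-valued functions are weakly compact in $L_2(P_h)$. By Tychonov's theorem there is a subnet along which $k^I_A$ converges weakly in $L_2(P_h)$ to some $k_{h,A}$, for all $h$ and $A$.

The limits are $\mathscr C_h$-measurable, are finitely additive in $A$ almost everywhere, and have integrals $Q_h(A)$. As $Q_h$ is countably additive, so is $A\mapsto k_{h,A}$, almost everywhere for each disjoint sequence of sets. Also $k_{h,\mathbf D_h}=1$ a.e. Since $\mathbf D_h$ is standard Borel, the usual construction of regular conditional distributions gives a $\mathscr C_h$-measurable kernel with $\delta_h(\cdot,A)=k_{h,A}$ $P_h$-a.e. for every $A$.

Finally, $P_g\wedge P_h$ has bounded densities with respect to $P_g$ and $P_h$. For $B\in\mathscr B$, the integrals of $k_{g,A}$ and $k_{h,A}$ over $B$ under this measure are therefore limits of the same net. This proves consistency. □

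For the converses we use a maximal system of mutually singular measures. Such systems are standard; see Luschgy & Mussmann (1985). We need one that is triangular with respect to the parameter.

Let $(H_\beta:\beta\in\Gamma)$ be a partition of $H$ into nonempty countable sets, with $\Gamma$ well-ordered by $\prec$. List $H_\beta$ as $h(\beta,1),h(\beta,2),\dots$, allowing repetitions, and put

$$m_\beta=\sum_{i\ge1}2^{-i}P_{h(\beta,i)},\qquad v_{\beta,i}=\frac{dP_{h(\beta,i)}}{dm_\beta}.$$

We take $0\le v_{\beta,i}\le2^i$. Note that $\sum_i2^{-i}v_{\beta,i}=1$ $m_\beta$-a.e.

LEMMA 7.2. *There are mutually singular measures $\nu_\beta\le m_\beta$, some possibly zero, and a consistent family of maps $N_h:\mathscr X\to\Gamma$ with countable ranges, with the following property. If $h=h(\beta,i)$ and $P_h^\gamma$ is the restriction of $P_h$ to $\{N_h=\gamma\}$, then*

$$N_h\preceq\beta,\qquad P_h^\gamma\ll\nu_\gamma\ \text{ for all }\gamma,\qquad dP_h^\beta=v_{\beta,i}\,d\nu_\beta. \tag{7.1}$$

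*Proof.* Suppose that mutually singular $\nu_\gamma$ have been constructed for $\gamma\prec\beta$. The $\nu_\gamma$-absolutely continuous part of $m_\beta$ is its restriction to some set $A_\gamma$. These parts are mutually singular, so the $A_\gamma$ are pairwise disjoint up to $m_\beta$-null sets. Only countably many have positive measure. Keep those and make them disjoint.

Let $A_\beta$ be the complement of their union, and let $\nu_\beta$ be the restriction of $m_\beta$ to $A_\beta$. It is singular to every earlier $\nu_\gamma$. For $h\in H_\beta$, put $N_h=\gamma$ on each retained $A_\gamma$ and $N_h=\beta$ on $A_\beta$. Then (7.1) holds.

On $\{N_g=\gamma,N_h=\gamma'\}$, the measure $P_g\wedge P_h$ is dominated by both $\nu_\gamma$ and $\nu_{\gamma'}$. It therefore vanishes there if $\gamma\ne\gamma'$, which gives consistency. □

Any $\mathscr B$-measurable functions $\phi^\beta:\mathscr X\to[0,1]$ now define a consistent family $\phi_h(x)=\phi^{N_h(x)}(x)$. Its expectations are

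$$\pi(h)=\sum_\gamma\int\phi^\gamma\,dP_h^\gamma. \tag{7.2}$$

The next lemma is a transfinite version of the uniqueness part of the Neyman–Pearson lemma.

LEMMA 7.3. *Fix $i$ and real numbers $c_\beta$, and let $\phi^\beta=1\{v_{\beta,i}>c_\beta\}$. If a strictly measurable test $\psi$ has the power function* (7.2), *then $\psi=\phi^\beta$ $\nu_\beta$-a.e. for every $\beta$.*

*Proof.* Assume the conclusion for all $\gamma\prec\beta$. For $h=h(\beta,j)$, the terms with $\gamma\prec\beta$ cancel in $\pi(h)-E_h\psi$, by (7.1). Thus

$$\int(\phi^\beta-\psi)\,v_{\beta,j}\,d\nu_\beta=0\quad\text{for all } j.$$

Summing with weights $2^{-j}$ gives $\int(\phi^\beta-\psi)\,d\nu_\beta=0$. It follows that

$$\int(\phi^\beta-\psi)(v_{\beta,i}-c_\beta)\,d\nu_\beta=0.$$

The integrand is nonnegative, so $\psi=\phi^\beta$ a.e. on $\{v_{\beta,i}\ne c_\beta\}$. On the remaining set $\phi^\beta=0$. The equality $\int(\phi^\beta-\psi)\,d\nu_\beta=0$ forces $\psi=0$ a.e. there too. □

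## 8 Proof of Theorem 3.1

*(a) implies (b).* Take the kernels $\delta_h$ of Lemma 7.1. By (V2), each corresponds to a strictly measurable $t_h$ with values in $\mathbf D_h$. Put $t=t_{g_i}$ on $\mathscr X_i\times[0,1]$, and let $t$ be constant outside the cells.

For a fixed $h$, countably many cells carry $P_h$. Hence $t$ is measurable for the completion of $P_h\times\lambda$. On $\mathscr X_i$, the measure $P_h$ is dominated by $P_{g_i}\wedge P_h$. Consistency gives

$$(P_h\times\lambda)(t\in A)=\sum_i\int_{\mathscr X_i}\delta_{g_i}(x,A)\,dP_h(x)=\int\delta_h(x,A)\,dP_h(x)=Q_h(A).$$

*(b) implies (c) and (d).* The first is immediate. For (d), let $\phi_n$ be the tests. Adjoin an independent uniform variable $U$ to $\mathscr E_n$, represent the limit laws of $1\{U\le\phi_n\}$, and integrate out the randomization.

*Preparation for the converses.* Well-order $H$ and apply Lemma 7.2 to the partition into singletons. Then $\Gamma=H$, $N_h\preceq h$ and $P_h^h=\nu_h\le P_h$. It suffices to find sets $\mathscr X_g$, $g\in H$, such that

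$$\text{the }\mathscr X_g\text{ are disjoint, and each }\mathscr X\setminus\mathscr X_g\text{ lies in a }\nu_g\text{-null set}. \tag{8.1}$$

Indeed, by (7.1), the set $\{N_h=g\}\setminus\mathscr X_g$ is then $P_h$-null for each of the countably many values $g$ of $N_h$. By disjointness, $\mathscr X_g$ differs from $\{N_h=g\}$ by a $P_h$-null set, for all $g$ and $h$. So $\mathscr X_g\in\bar{\mathscr B}$, and (2.3) holds with $P_g$ dominating on $\mathscr X_g$.

*(c) implies (a).* Let $\mathbf D=H$ with the discrete metric. If $|H|\le\mathfrak c$, we may instead identify $H$ with a subset of $\mathbf D=[0,1]$, and the argument is the same.

Let $Q_h$ be the law of $N_h$ under $P_h$. It is discrete, hence tight. By Lemma 2.1(ii), the $Q_h$ are the laws of a measurable statistic in an experiment equivalent to $\mathscr E$. So (c), for a constant sequence, applies to them.

Put $a_h=Q_h\{h\}=\nu_h(\mathscr X)$. For $n\ge1$, choose a finite set $F_{h,n}\subset\{g\in H:g\preceq h\}$ with $Q_h(F_{h,n})\ge1-4^{-n}$, and define

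$$l_{h,n}(y)=a_h+1\{y\ne h\}+2^n\,1\{y\notin F_{h,n}\}.$$

For fixed $n$ these losses are lower semicontinuous and uniformly bounded, and $\int l_{h,n}\,dQ_h\le1+2^{-n}$. By (c), some randomized estimator $t_n$ has risk at most $1+2^{1-n}$ at every $h$. With $\mathbb P_h$ denoting the completion of $P_h\times\lambda$, this gives

$$\mathbb P_h(t_n\notin F_{h,n})\le2^{1-n},\qquad \mathbb P_h(t_n=h)\ge a_h-2^{1-n}. \tag{8.2}$$

By the Borel–Cantelli lemma, for every $h$,

$$t_n\in H\ \text{ and }\ t_n\preceq h\ \text{ for all large } n,\qquad \mathbb P_h\text{-a.s.} \tag{8.3}$$

Let $g\prec h$. Since $P_h^g\ll P_g$, statement (8.3) for $g$ shows that $t_n\ne h$ eventually, $\mathbb P_h$-a.s. on $\{N_h=g\}$. As $N_h$ has countable range, $\mathbb P_h(t_n=h,\,N_h\ne h)\to0$.

The second inequality in (8.2) now gives $(\nu_h\times\lambda)(t_n=h)\to a_h$, which is the total mass of $\nu_h\times\lambda$. Hence $t_n=h$ infinitely often, $(\nu_h\times\lambda)$-a.e.

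Let $Z_h$ be the set of $(x,u)$ at which the event in (8.3) occurs and $t_n(x,u)=h$ infinitely often. Its complement is $(\nu_h\times\lambda)$-null. The $Z_h$ are disjoint: if $g\prec h$, a sequence cannot be eventually $\preceq g$ and also equal $h$ infinitely often. By Fubini's theorem, the sets

$$\mathscr X_h=\{x:(x,u)\in Z_h\text{ for }\lambda\text{-almost all }u\}$$

satisfy (8.1).

*(d) implies (a) if $|H|\le\mathfrak c$.* Let $W\subset H$. By Lemma 2.1(ii), $\pi(h)=P_h(N_h\in W)$ is a power function in an experiment equivalent to $\mathscr E$. By (d), some test $\psi_W$ has power at least $\pi$ on $W$ and at most $\pi$ off $W$. We claim that

$$\psi_W=1_W(h)\qquad\nu_h\text{-a.e., for every } h.$$

If this holds for all $g\prec h$, then (7.1) gives

$$E_h\psi_W-\pi(h)=\int(\psi_W-1_W(h))\,d\nu_h.$$

For $h\in W$, the left side is nonnegative and the integrand is nonpositive. For $h\notin W$, the signs are reversed. In both cases the integrand vanishes a.e., and the claim follows by transfinite induction.

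Since $|H|\le\mathfrak c$, countably many sets $W_1,W_2,\dots$ separate the points of $H$. The sets $\mathscr X_h=\{x:\psi_{W_j}(x)=1_{W_j}(h)\text{ for all }j\}$ satisfy (8.1). □

## 9 Proof of Theorem 3.2

All tests in this section are strictly measurable.

*(iv) implies (i).* In Lemma 7.1 take $\mathbf D_h\subset\mathbf D_0$. The probability measures on $\mathbf D_0$ form a standard Borel space, and each is determined by its values on a fixed countable collection of sets. So $(\delta_h)$ is a likelihood family with values in this space.

Identify the space with a Borel subset of $[0,1]$ and take an aggregate. Replace any values outside that subset by a fixed value inside it. The result is a Markov kernel $\delta$ with $\int\delta(x,\cdot)\,dP_h(x)=Q_h$ for all $h$. Apply (V2).

*(i) implies (ii) and (iii).* The first is immediate. If the power functions of tests $\phi_\alpha$ in $\mathscr E$ converge to $\pi$, apply (i) to $1\{u\le\phi_\alpha(x)\}$ in the experiment $(P_h\times\lambda)$. Integrating the resulting estimator over $u$ gives a test with power $\pi$.

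*Each of (ii) and (iii) implies (iv).* Either condition implies the following property.

**(P)** For every consistent $[0,1]$-valued family $(\phi_h)$, the function $h\mapsto\int\phi_h\,dP_h$ is the power function of a test.

Under (ii) this follows from Lemma 2.1(ii). Under (iii) it follows by taking aggregates of the finite subfamilies.

Let $(f_h)$ be a $[0,1]$-valued likelihood family. We build an aggregate from countably many tests supplied by (P).

*Step 1: a partition adapted to the family.* For each $h$ there is a countable $J(h)\subset H$ such that $f_h$ equals a Borel function of $(L_{g,h}:g\in J(h))$, $P_h$-a.e. Define sets $H_\beta$ recursively until $H$ is exhausted. Pick a parameter not yet used, and form the smallest set that contains it and contains $J(h)$ whenever it contains $h$. This set is countable. Let $H_\beta$ consist of its unused elements. Then

$$J(h)\subset\bigcup_{\gamma\preceq\beta}H_\gamma\quad\text{for } h\in H_\beta. \tag{9.1}$$

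Apply Lemma 7.2 to this partition, and let $f^\beta$ be an aggregate of $(f_h:h\in H_\beta)$.

For any $h$ and $\beta$, an aggregate over $H_\beta\cup\{h\}$ equals $f^\beta$ $m_\beta$-a.e. and equals $f_h$ $P_h$-a.e. Hence $f_h=f^\beta$ holds $P_h^\beta$-a.e. It therefore suffices to find a $\mathscr B$-measurable $f$ with

$$f=f^\beta\quad\nu_\beta\text{-a.e., for every }\beta. \tag{9.2}$$

*Step 2: $f^\beta$ is a function of $v_\beta=(v_{\beta,1},v_{\beta,2},\dots)$.* Let $h=h(\beta,i)$. By (7.1), on $\{v_{\beta,i}>0\}$ every $P_h$-null set is $\nu_\beta$-null. On this set the following hold $\nu_\beta$-a.e.:

$$f^\beta=f_h,\qquad L_{h(\beta,j),h}=\frac{v_{\beta,j}}{v_{\beta,i}},\qquad L_{g,h}=0\ \text{ for } g\in H_\gamma,\ \gamma\prec\beta.$$

For the last equality, (7.1) shows that $P_g$ is singular to $\nu_\beta$. The measure $L_{g,h}\,dP_h^\beta$ is bounded by $P_g$ and dominated by $\nu_\beta$, so it vanishes.

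By (9.1), $f^\beta$ is thus $\nu_\beta$-a.e. a Borel function of $v_\beta$ on $\{v_{\beta,i}>0\}$. Use the first $i$ with $v_{\beta,i}>0$. This gives a Borel function $F_\beta:\mathbb R^{\mathbb N}\to[0,1]$ with $f^\beta=F_\beta(v_\beta)$ $\nu_\beta$-a.e.

*Step 3: tests that recover $\beta$ and $v_\beta$.* For $W\subset\Gamma$, apply (P) and Lemma 7.3 with $i=1$, taking $c_\beta=-1$ on $W$ and $c_\beta=2$ off $W$. This gives a test $e_W$ with

$$e_W=1_W(\beta)\quad\nu_\beta\text{-a.e., for every }\beta. \tag{9.3}$$

Next, for each $i$ and each rational $c\in[0,2^i]$, take all $c_\beta$ equal to $c$. This gives a test $\psi_{i,c}$ that equals $1\{v_{\beta,i}>c\}$ $\nu_\beta$-a.e. for every $\beta$. Put $w_i=\sup_c c\,\psi_{i,c}$ and $w=(w_1,w_2,\dots)$. Then $w$ is $\mathscr B$-measurable and

$$w=v_\beta\quad\nu_\beta\text{-a.e., for every }\beta. \tag{9.4}$$

*Step 4: reduction to countably many functions.* Fix a countable algebra that generates the Borel sets of $\mathbb R^{\mathbb N}$. Let $G_1,G_2,\dots$ list the simple functions over it with rational values in $[0,1]$. They approximate every $[0,1]$-valued Borel function in $L_1$ of any finite measure. So we can choose $n(k,\beta)$ with

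$$\int|F_\beta(v_\beta)-G_{n(k,\beta)}(v_\beta)|\,d\nu_\beta\le2^{-k}.$$

Then $G_{n(k,\beta)}(v_\beta)\to f^\beta$ $\nu_\beta$-a.e. as $k\to\infty$. Put $W(k,n)=\{\beta:n(k,\beta)=n\}$ and

$$f=\min\Big(1,\ \limsup_{k\to\infty}\sum_{n\ge1}e_{W(k,n)}\,G_n(w)\Big).$$

This function is $\mathscr B$-measurable. For fixed $\beta$, (9.3) and (9.4) show that the $k$th sum equals $G_{n(k,\beta)}(v_\beta)$ $\nu_\beta$-a.e. This proves (9.2), and hence (iv). Conditions (i)–(iv) are thus equivalent.

*(iv) implies (v).* Put $\mathscr B_0=\bigcap_h\mathscr C_h$. Every aggregate of a likelihood family is $\mathscr B_0$-measurable.

For $A\in\mathscr B$, let $f_h=P_h(A\mid\mathscr C_h)$. The measure $m=P_g\wedge P_h$ has a $\mathscr C_h$-measurable density with respect to $P_h$. So $f_h$ is also a version of $m(A\mid\mathscr C_h)$, and likewise $f_g$ is a version of $m(A\mid\mathscr C_g)$. By (2.4), $\mathscr C_g$ and $\mathscr C_h$ agree up to $m$-null sets. Hence $(f_h)$ is a likelihood family. Its aggregate is a version of $P_h(A\mid\mathscr B_0)$ for every $h$, so $\mathscr B_0$ is sufficient.

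A family that is consistent for the restriction of $\mathscr E$ to $\mathscr B_0$ is a likelihood family of $\mathscr E$. This is because the minimum of the restrictions of $P_g$ and $P_h$ is at least the restriction of $P_g\wedge P_h$. By (iv), such a family has a $\mathscr B_0$-measurable aggregate. So the restriction is coherent.

*(v) implies (iii).* The coherent restriction satisfies (iv), and therefore (iii). By sufficiency, it has the same power functions as $\mathscr E$. □

## References

Bartoszyński, T. & Judah, H. (1995). *Set Theory: On the Structure of the Real Line*. Wellesley: A K Peters.

De Pauw, T. (2024). Undecidably semilocalizable metric measure spaces. *Commun. Contemp. Math.* **26**, no. 4.

Halmos, P.R. & Savage, L.J. (1949). Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Ann. Math. Statist.* **20**, 225–241.

Hasegawa, M. & Perlman, M.D. (1974). On the existence of a minimal sufficient subfield. *Ann. Statist.* **2**, 1049–1055.

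Hirano, K. & Porter, J.R. (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

Kechris, A.S. (1995). *Classical Descriptive Set Theory*. New York: Springer.

Klein, I. & Köstenberger, G. (2026). Can the $L^1$–$L^\infty$ duality be restored for non-dominated families of probability measures? arXiv:2605.04912.

Larsson, M., Ruf, J. & Ramdas, A. (2026). A complete characterization of testable hypotheses. arXiv:2601.05217.

Le Cam, L. (1972). Limits of experiments. In *Proc. 6th Berkeley Symp. Math. Statist. Prob.* **1**, pp. 245–261. Berkeley: University of California Press.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. New York: Springer.

Liebrich, F.-B., Maggis, M. & Svindland, G. (2022). Model uncertainty: a reverse approach. arXiv:2004.06636.

Luschgy, H. & Mussmann, D. (1985). Equivalent properties and completion of statistical experiments. *Sankhyā* A **47**.

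Luschgy, H. & Mussmann, D. (1987). A characterization of weakly dominated statistical experiments by compactness of the set of decision rules. *Sankhyā* A **49**.

Mauldin, R.D., Preiss, D. & von Weizsäcker, H. (1983). Orthogonal transition kernels. *Ann. Prob.* **11**, 970–988.

Pitcher, T.S. (1965). A more general property than domination for sets of probability measures. *Pacific J. Math.* **15**, 597–611.

Pollard, D. (2000). Some thoughts on Le Cam's statistical decision theory. arXiv:1107.3811.

Siebert, E. (1979). Pairwise sufficiency. *Z. Wahr. Th. Verw. Geb.* **46**, 237–246.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge: Cambridge University Press.

Vaart, A.W. van der (1991). An asymptotic representation theorem. *Int. Statist. Rev.* **59**, 97–121.

## Résumé

Nous déterminons les expériences limites pour lesquelles le théorème de représentation asymptotique est valable. La représentation de toutes les lois limites tendues par un estimateur randomisé équivaut à la décomposabilité de l'expérience limite, et cette condition est déjà nécessaire pour la borne minimax. Sous les exigences initiales de mesurabilité et de séparabilité, le théorème est valable si et seulement si l'ensemble des fonctions de puissance est fermé.
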